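\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\proofdone}{\hspace*{\fill}\qed}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\begin{frontmatter}

\title{Regional Incremental Dissipativity from Quadratic LPV
Certificates: An Exact Worst-Case Amplitude Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear systems are often analyzed by embedding them in an LPV
representation and solving a matrix inequality. Such a certificate
concerns the origin. Certified loops can oscillate under constant
disturbances, which has motivated incremental tests based on the
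differential form. In this paper, it is determined when the standard
certificate already implies incremental dissipativity. We consider
discrete-time systems scheduled on their state, and certificates with a
constant Lyapunov matrix, a static multiplier, a decay factor and an
$\ell_2$-gain bound $\gamma$. Comparing the scheduling map with the
hyperbolic metric of the Lyapunov ellipsoids gives a critical level
$a^*$. If the disturbance bound corresponds to an invariant ellipsoid of
level $ra^*$ with $r<1$, then every certified system is incrementally
exponentially stable there, with incremental gain at most
$\gamma/(1-r^2)$. At every level above $a^*$, some system with the same
scheduling map and certificate has two equilibria under a constant
disturbance. For block-diagonal scalings, and scheduling variables that
are each a locally Lipschitz function of one linear combination of the
states, $a^*$ is explicit. In that case, one extra linear inequality per
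scheduling variable makes classical gain-scheduled output-feedback
synthesis guarantee a regional incremental gain.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The \emph{Linear Parameter-Varying} (LPV) approach treats the
nonlinearities of a system as scheduling variables in an otherwise
linear model. Analysis and controller design then reduce to \emph{Linear
Matrix Inequalities} (LMIs), see \cite{Packard1994,AG1995,Scherer2001}.
The resulting controller is easy to implement, since it only requires
the current value of the scheduling variables. We refer to a solution of
these LMIs for the original, or primal, system as a \emph{standard
certificate}.

A standard certificate compares each trajectory with the origin, whereas
tracking and disturbance rejection require trajectories to converge to
each other. \cite{Scorletti2015} and \cite{Pitfalls2020} showed in
\emph{Continuous Time} (CT) that certified loops can fail to do so. In
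\emph{Discrete Time} (DT), \cite{KT2021} give a scheduled controller
that has a better $\ell_2$-gain bound than a linear one, but enters a
limit cycle under a constant disturbance.

The established remedy is to embed the differential form, i.e.\ the
Jacobians of the system. This gives convex tests for incremental
dissipativity in CT (\cite{Verhoek2020}) and in DT, with a constant
(\cite{KT2021}) or state-dependent (\cite{KWT2024}) storage matrix. It
also gives output-feedback synthesis methods (\cite{KTNW2021,KTW2021}).
These need no amplitude bound, but the controller is realized around a
steady-state trajectory, for which the disturbance has to be known or
estimated. It has remained unclear when a standard design actually
fails. Linearization covers sufficiently small disturbances, but what
counts as small then depends on the system matrices.

In this paper we answer this question for systems scheduled on their
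state and for certificates with a constant Lyapunov matrix, a static
multiplier and a decay factor. The main contribution is an amplitude
threshold that depends only on the scheduling map, the Lyapunov matrix
and the multiplier. Below it, the standard certificate implies
incremental dissipativity on an invariant ellipsoid, with an explicit
non-quadratic storage function. No smoothness is assumed. Above it, the
implication is false. The threshold is exact in the sense of absolute
stability: it is the best one for the class of all systems that share
the scheduling map and the certificate. For block-diagonal scalings and
locally Lipschitz scheduling functions of one linear combination of the
states each, we compute the threshold and show that it enters synthesis
as a linear constraint. This yields regional incremental performance
with a conventional LPV controller, which needs no steady-state
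trajectory.

Several ideas in the proofs are classical. Bounded holomorphic maps do
not expand the hyperbolic metric (the Schwarz--Pick lemma, see
\cite{Rudin1980}), which turns invariance into contraction
(\cite{Earle1970}). Our converse uses the Gram matrix argument of Pick
interpolation (\cite{Agler2002}). \cite{ElGhaoui1996} combined scaled
LMIs with constraints that confine an ellipsoid to a slab, in order to
obtain regional guarantees with respect to the origin. Our condition can
be seen as a spatial counterpart of the slow scheduling requirement of
\cite{Shamma1990}. To our knowledge, neither the threshold nor the
incremental conclusions have appeared before.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:main}
proves the threshold result. Section \ref{sec:lpv} computes the
threshold and treats synthesis and polytopic tests. Examples follow in
Section \ref{sec:example} and conclusions in Section
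\ref{sec:conclusion}.

\subsection{Notation}
The Euclidean norm is $\norm{\cdot}$, the norm of $\ell_2$ is
$\norm{\cdot}_2$, and $\norm{x}_P^2=x^\top Px$. We write $\mathbb{S}^n$
for the real symmetric $n\times n$ matrices, ordered by $\succeq$ and
$\succ$. Stacking is denoted by $\col$, saturation to $[-1,1]$ by
$\sat$, and $x(k+1)$ by $x^+$. For a pair of vectors $u,\tilde u$, let
\begin{equation*}
\Gamma(u)=\begin{bmatrix}u^\top u&u^\top\tilde u\\
u^\top\tilde u&\tilde u^\top\tilde u\end{bmatrix},\qquad
G(u)=J-\Gamma(u),
\end{equation*}
where $J$ is the $2\times2$ matrix of ones. If both vectors lie in the
open unit ball, let
\begin{equation}\label{eq:kappa}
\kappa(u,\tilde u)=\frac{1-u^\top\tilde u}
{\sqrt{(1-\norm{u}^2)(1-\norm{\tilde u}^2)}}\geq1.
\end{equation}
This is the hyperbolic cosine of their distance in the Klein model of
hyperbolic space. The same notation is used in $\ell_2$.

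\section{Problem Statement}\label{sec:problem}
We study DT nonlinear systems in the linear fractional form
\begin{subequations}\label{eq:sys}
\begin{align}
\col(x^+,q,z)&=M\col(x,p,w);\label{eq:lin}\\
p&=\Delta(x)q.\label{eq:sched}
\end{align}
\end{subequations}
Here $x\in\R^{n_\mr{x}}$ is the state, $w$ the disturbance, $z$ the
performance output, $M$ a constant matrix and $\Delta$ a matrix-valued
\emph{scheduling map}. The system is well-posed if \eqref{eq:sys}
determines $(q,p)$ uniquely for all $(x,w)$.

A \emph{multiplier} for $\Delta$ is a symmetric matrix $\Pi$,
partitioned according to $\xi=\col(q,p)$, with $\Pi_\mr{qq}\succ0$,
$\Pi_\mr{pp}\prec0$ and
\begin{equation}\label{eq:mult}
\xi^\top\Pi\xi\geq0\quad\text{for all $x$ and all }\xi\in\m{G}(x),
\end{equation}
where $\m{G}(x)$ is the subspace of all vectors $\col(q,\Delta(x)q)$.

\begin{defn}[Standard certificate]\label{def:cert}
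Let $P\succ0$, $\gamma>0$, $\lambda\in(0,1]$, and let $\Pi$ be a
multiplier for $\Delta$. A well-posed system \eqref{eq:sys} is
\emph{certified} by $(P,\Pi,\lambda,\gamma)$ if
\begin{equation}\label{eq:cert}
\norm{x^+}_P^2+\norm{z}^2+\xi^\top\Pi\xi\leq
\lambda\norm{x}_P^2+\gamma^2\norm{w}^2
\end{equation}
for all $(x,p,w)$, with $(x^+,q,z)$ given by \eqref{eq:lin}. It is
\emph{strictly} certified if equality only holds for $(x,p,w)=0$.
\end{defn}

For fixed $\lambda$, \eqref{eq:cert} is the usual $\ell_2$-gain LMI of
multiplier-based LPV analysis. A strict solution with $\lambda=1$
remains a solution for some $\lambda<1$. Strictness also implies
well-posedness: if $\xi\in\m{G}(\bar x)$ for some $\bar x$ and $\xi$
solves \eqref{eq:lin} with $x=0$, $w=0$, then \eqref{eq:mult} and
\eqref{eq:cert} force $p=0$, and thus $q=0$.

\begin{rem}\label{rem:pointwise}
Tests without an explicit multiplier are included. Suppose that
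$\col(x^+,z)=\Theta(\rho)\col(x,w)$ with $\rho=\psi(x)$, and that
\begin{equation}\label{eq:pointwise}
\Theta(\rho)^\top\diag(P,I)\Theta(\rho)\preceq
\diag(\lambda P,\gamma^2I)
\end{equation}
on the range of $\psi$. Then take $q=\col(x,w)$, $p=\col(x^+,z)$,
$\Delta=\Theta\circ\psi$ and $\Pi=\diag(\lambda P,\gamma^2I,-P,-I)$.
\end{rem}

Unless stated otherwise, $\lambda<1$. For a \emph{level} $a>0$, define
\begin{equation}\label{eq:sets}
\begin{aligned}
\m{X}_a&=\{x\mid\norm{x}_P\leq a\},\\
\m{W}_a&=\{w\mid\gamma\norm{w}\leq a\sqrt{1-\lambda}\}.
\end{aligned}
\end{equation}
By \eqref{eq:mult} and \eqref{eq:cert}, $x\in\m{X}_a$ and $w\in\m{W}_a$
imply
\begin{equation}\label{eq:inv}
\norm{x^+}_P^2+\norm{z}^2\leq a^2.
\end{equation}
Hence $\m{X}_a$ is invariant for disturbances with values in $\m{W}_a$.

\begin{defn}[Incremental properties at level $a$]
Consider all pairs of solutions that start in $\m{X}_a$ and have
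disturbances with values in $\m{W}_a$. The system is \emph{incrementally
exponentially stable} at level $a$ if there are $c>0$ and
$\epsilon\in(0,1)$ such that $w=\tilde w$ implies
$\norm{x(k)-\tilde x(k)}\leq c\,\epsilon^k\norm{x(0)-\tilde x(0)}$. Its
\emph{$\ell_{\mr{i}2}$-gain} at level $a$ is the infimum of all
$\gamma_\mr{i}$ for which there is a function $\zeta\geq0$, with
$\zeta(x,x)=0$, such that
\begin{equation*}
\norm{z-\tilde z}_2\leq\gamma_\mr{i}\norm{w-\tilde w}_2
+\zeta(x(0),\tilde x(0))
\end{equation*}
whenever $w,\tilde w\in\ell_2$.
\end{defn}

Given $\Delta$, $P$ and $\Pi$, the problem is to find the levels at
which \emph{every} certified system is incrementally stable, and to
bound its $\ell_{\mr{i}2}$-gain in terms of $\gamma$.

\section{Incremental Stability and Performance Analysis}\label{sec:main}
\subsection{Incremental Dissipativity}
By \eqref{eq:mult}, the Cauchy--Schwarz inequality holds for $\Pi$ on
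each subspace $\m{G}(x)$. What matters is by how much it fails between
two of these subspaces. For $\norm{x}_P,\norm{\tilde x}_P<b$, write
\begin{equation*}
\kappa_b(x,\tilde x)=\kappa(P^{1/2}x/b,\,P^{1/2}\tilde x/b).
\end{equation*}

\begin{defn}[Critical level]\label{def:crit}
The scheduling map is \emph{nonexpansive at level} $b\in(0,\infty)$ if
\begin{equation}\label{eq:nonexp}
|\xi^\top\Pi\tilde\xi|\leq\kappa_b(x,\tilde x)
\sqrt{(\xi^\top\Pi\xi)(\tilde\xi^\top\Pi\tilde\xi)}
\end{equation}
whenever $\norm{x}_P,\norm{\tilde x}_P<b$, $\xi\in\m{G}(x)$ and
$\tilde\xi\in\m{G}(\tilde x)$. The \emph{critical level}
$a^*=a^*(\Delta,P,\Pi)$ is the supremum of these $b$, and is zero if
there are none.
\end{defn}

If $0<a^*<\infty$, then $\Delta$ is nonexpansive at level $a^*$, as
$\kappa_b$ is continuous in $b$. For a scalar $\Delta$ with values in
$(-1,1)$ and $\Pi=\diag(1,-1)$, condition \eqref{eq:nonexp} reads
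$\kappa(\Delta(x),\Delta(\tilde x))\leq\kappa_b(x,\tilde x)$. It then
says that $\Delta$ does not increase hyperbolic distances. Note that $M$
does not appear in Definition \ref{def:crit}. The first half of our main
result is as follows.

\begin{thm}[Below the critical level]\label{thm:suff}
Let \eqref{eq:sys} be certified by $(P,\Pi,\lambda,\gamma)$ with
$\lambda<1$, and let $\Delta$ be nonexpansive at level $b$. Let $a=rb$
with $r\in(0,1)$, and put
\begin{equation}\label{eq:V}
V(x,\tilde x)=2b^2(\kappa_b(x,\tilde x)-1),\quad
\theta=\lambda+(1-\lambda)r^2.
\end{equation}
Then, for all $x,\tilde x\in\m{X}_a$ and $w,\tilde w\in\m{W}_a$,
\begin{multline}\label{eq:diss}
V(x^+,\tilde x^+)-\theta V(x,\tilde x)\leq\\
\frac{\gamma^2}{(1-r^2)^2}\norm{w-\tilde w}^2-\norm{z-\tilde z}^2,
\end{multline}
and
\begin{equation}\label{eq:Vbounds}
\norm{x-\tilde x}_P^2\leq V(x,\tilde x)\leq
\frac{\norm{x-\tilde x}_P^2}{(1-r^2)^2}.
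\end{equation}
In particular, at level $a$ the system is incrementally exponentially
stable and its $\ell_{\mr{i}2}$-gain is at most $\gamma/(1-r^2)$.
\end{thm}
\begin{pf}
Replace $x$ by $P^{1/2}x/b$ and $w$ by $\gamma w/b$, and divide $z$, $q$
and $p$ by $b$. We may then assume that $P=I$ and $\gamma=b=1$, so that
$\norm{x}\leq r$ and $\norm{w}^2\leq(1-\lambda)r^2$. By \eqref{eq:inv},
$v=\col(x^+,z)$ satisfies $\norm{v}\leq r$. The same holds for the
second solution. The bounds \eqref{eq:Vbounds} are Lemma
\ref{lem:app}(ii) in Appendix \ref{sec:app}.

Let $t=\kappa(x,\tilde x)$ and
\begin{equation}\label{eq:H}
H=\begin{bmatrix}\xi&\tilde\xi\end{bmatrix}^\top\Pi
\begin{bmatrix}\xi&\tilde\xi\end{bmatrix}.
\end{equation}
Inequality \eqref{eq:cert} does not involve \eqref{eq:sched}, so it
holds for every linear combination of $(x,p,w)$ and
$(\tilde x,\tilde p,\tilde w)$. This means that
\begin{equation}\label{eq:S}
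S:=\lambda\Gamma(x)+\Gamma(w)-\Gamma(v)-H\succeq0.
\end{equation}
Rearranging gives $G(v)=N+N'$, where
\begin{equation*}
N=\lambda G(x)+H+S,\qquad
N'=(1-\lambda)\,G\!\left(\frac{w}{\sqrt{1-\lambda}}\right).
\end{equation*}
Consider the cone
\begin{equation}\label{eq:cone}
\m{K}_t=\{E\in\mathbb{S}^2\mid E_{ii}\geq0,\
|E_{12}|\leq t\sqrt{E_{11}E_{22}}\}.
\end{equation}
It contains $G(x)$ by the definition of $t$, and $H$ by \eqref{eq:mult}
and \eqref{eq:nonexp}. By Lemma \ref{lem:app}(i), it also contains $S$
and hence $N$.

Let $g$, $n$ and $n'$ be the geometric means of the diagonal entries of
$G(v)$, $N$ and $N'$. Lemma \ref{lem:app}(i) gives $g\geq n+n'$, so
\begin{align}
(\kappa(v,\tilde v)-1)g&=N_{12}+N'_{12}-g\notag\\
&\leq(t-1)n+(N'_{12}-n').\label{eq:key}
\end{align}
The diagonal entries of $G(v)$ lie in $[1-r^2,1]$. Those of $N'$ are at
least $(1-\lambda)(1-r^2)=1-\theta$. Therefore
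\begin{equation*}
N_{ii}\leq G(v)_{ii}-(1-\theta)\leq\theta\,G(v)_{ii},
\end{equation*}
so that $n\leq\theta g$, while $g\geq1-r^2$. Moreover, Lemma
\ref{lem:app}(ii) gives
\begin{equation}\label{eq:input}
2(N'_{12}-n')\leq\frac{\norm{w-\tilde w}^2}{1-r^2}.
\end{equation}
Multiplying \eqref{eq:key} by $2/g$, we obtain
\begin{equation*}
2(\kappa(v,\tilde v)-1)\leq\theta V(x,\tilde x)
+\frac{\norm{w-\tilde w}^2}{(1-r^2)^2}.
\end{equation*}
By Lemma \ref{lem:app}(iii), the left-hand side is at least
$V(x^+,\tilde x^+)+\norm{z-\tilde z}^2$. This proves \eqref{eq:diss}.

Since $\m{X}_a$ is invariant and $\theta<1$, summing \eqref{eq:diss}
over time gives the gain bound with $\zeta=\sqrt V$. For $w=\tilde w$,
\eqref{eq:diss} and \eqref{eq:Vbounds} give
\begin{equation}\label{eq:decay}
\norm{x(k)-\tilde x(k)}_P\leq
\frac{\theta^{k/2}}{1-r^2}\norm{x(0)-\tilde x(0)}_P,
\end{equation}
which completes the proof.\proofdone
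\end{pf}

For a $T$-periodic disturbance in $\m{W}_a$, \eqref{eq:decay} shows that
a power of the period map is a contraction of $\m{X}_a$. Hence there is
a unique $T$-periodic solution in $\m{X}_a$, and it attracts all of
$\m{X}_a$. Constant disturbances in $\m{W}_a$ therefore cause neither
multiple equilibria nor limit cycles in $\m{X}_a$.

\subsection{Exactness of the Critical Level}
Above $a^*$, even these weaker conclusions fail, and no additional
states are needed to show this.

\begin{thm}[Above the critical level]\label{thm:nec}
Let $\Pi$ be a multiplier for $\Delta$, and let $P\succ0$, $\gamma>0$
and $a>a^*(\Delta,P,\Pi)$.
\begin{enumerate}
\item[(i)] For every $\lambda\in(0,1)$, there is an $M$, with scalar $w$
and $z$, such that \eqref{eq:sys} is strictly certified by
$(P,\Pi,\lambda,\gamma)$ and has two equilibria in $\m{X}_a$, with
different outputs, under one constant disturbance in $\m{W}_a$.
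\item[(ii)] For every sufficiently small $\lambda>0$, the same holds
with an orbit of period two in place of the two equilibria.
\end{enumerate}
These systems are not incrementally stable at level $a$, and their
$\ell_{\mr{i}2}$-gain at level $a$ is infinite.
\end{thm}
\begin{pf}
Scale as before, so that $P=I$ and $\gamma=a=1$. As $a>a^*$, there are
$x,\tilde x$ in the open unit ball, $\xi\in\m{G}(x)$ and
$\tilde\xi\in\m{G}(\tilde x)$ that violate \eqref{eq:nonexp} with $b=1$.
The Cauchy--Schwarz inequality on $\m{G}(x)$ shows that
$x\neq\tilde x$. After a sign change, the matrix \eqref{eq:H} satisfies
$H_{12}>\kappa(x,\tilde x)\sqrt{H_{11}H_{22}}$.

Write $G=G(x)$. We may multiply $\xi$ and $\tilde\xi$ by arbitrary
positive factors. Fix the product of these factors such that
$H_{12}=G_{12}$. Then $H_{11}H_{22}<G_{11}G_{22}$, and the ratio of the
factors is still free.

For (i), choose the ratio such that $H_{11}<G_{11}$ and $H_{22}<G_{22}$,
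so that $G-H\succ0$. Then multiply both vectors by $\sqrt{1-\lambda}$
and set $(x^+,\tilde x^+)=(x,\tilde x)$. For (ii), choose the ratio such
that $H_{11}<G_{22}$ and $H_{22}<G_{11}$, and set
$(x^+,\tilde x^+)=(\tilde x,x)$, so that $G(x^+)-H\succ0$. In both
cases, with $\lambda$ small in the second,
\begin{equation}\label{eq:pick}
G(x^+)-\lambda G(x)-H\succ0.
\end{equation}

Next we diagonalize the multiplier. Put
\begin{gather*}
F_1=(-\Pi_\mr{pp})^{1/2},\qquad F_2=-F_1^{-1}\Pi_\mr{pq},\\
U=(\Pi_\mr{qq}+F_2^\top F_2)^{1/2}.
\end{gather*}
In the coordinates $q'=Uq$ and $p'=F_1p+F_2q$ we have
$\xi^\top\Pi\xi=\norm{q'}^2-\norm{p'}^2$, and hence
$H=\Gamma(q')-\Gamma(p')$. Also, $\norm{F_2U^{-1}}<1$ because
$\Pi_\mr{qq}\succ0$.

Take $w=\tilde w=\sqrt{1-\lambda}$ and small scalars $z\neq\tilde z$.
Let $\chi=\col(\sqrt\lambda x,p',w)$ and $\eta=\col(x^+,q',z)$, and
define $\tilde\chi$ and $\tilde\eta$ likewise. Then \eqref{eq:pick}
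gives $\Gamma(\chi)\succ\Gamma(\eta)$. Thus $\chi$ and $\tilde\chi$ are
linearly independent. The linear map $T$ with $T\chi=\eta$ and
$T\tilde\chi=\tilde\eta$ that vanishes on their orthogonal complement
satisfies $\norm{T}<1$.

For arbitrary $(x,p,w)$, now define $(x^+,q,z)$ by
\begin{equation*}
\col(x^+,Uq,z)=T\col(\sqrt\lambda x,\,F_1p+F_2q,\,w).
\end{equation*}
Since $\norm{T}<1$ and $\norm{F_2U^{-1}}<1$, this equation has a unique
solution, which is linear in $(x,p,w)$. This defines $M$. If the
argument of $T$ vanishes, then $q=0$ and $(x,p,w)=0$. Hence $\norm{T}<1$
implies that \eqref{eq:cert} holds strictly, and the system is
well-posed. By construction, it performs the two prescribed transitions.

The two resulting solutions never approach each other. Applying the
constant disturbance for $k$ steps, and zero afterwards, gives
$w=\tilde w\in\ell_2$ and an output difference whose $\ell_2$-norm is at
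least a positive constant times $\sqrt k$. Hence the gain is
infinite.\proofdone
\end{pf}

Theorems \ref{thm:suff} and \ref{thm:nec} show that, for the class of
all certified systems, four properties share the threshold $a^*$:
uniqueness of forced equilibria, absence of orbits of period two under
constant disturbances, incremental exponential stability, and finite
$\ell_{\mr{i}2}$-gain. We make no claim at $a=a^*$. Section
\ref{sec:example} shows that the factor $1/(1-r^2)$ has the correct
order as $r\to1$.

\subsection{Bounded Energy and Continuous Time}
The same argument applies without a decay factor if the energy of the
disturbance is bounded instead of its amplitude.

\begin{cor}[Bounded energy]\label{cor:energy}
Let \eqref{eq:sys} be certified with $\lambda=1$, let $\Delta$ be
nonexpansive at level $b$, and let $r\in(0,1)$. If $x(0)=\tilde x(0)=0$
and $\norm{w}_2,\norm{\tilde w}_2\leq rb/\gamma$, then
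\begin{equation*}
\norm{z-\tilde z}_2\leq\frac{\gamma}{1-r^2}\norm{w-\tilde w}_2.
\end{equation*}
\end{cor}
\begin{pf}
Scale to $P=I$ and $\gamma=b=1$. Let $t=\kappa(w,\tilde w)$ in $\ell_2$
and $v_k=\col(x(k),z(0),\dots,z(k-1))$. Summing \eqref{eq:S} over time
gives $\norm{v_k},\norm{\tilde v_k}\leq r$ and
\begin{equation*}
G(v_k)=G(w)+\sum_{j\geq k}\Gamma(w(j))+\sum_{j<k}(H(j)+S(j)).
\end{equation*}
If $\kappa(x(j),\tilde x(j))\leq t$ for all $j<k$, then each term lies
in $\m{K}_t$. Lemma \ref{lem:app}(i) and (iii) then give
\begin{equation*}
\kappa(x(k),\tilde x(k))
+\tfrac12\sum_{j<k}\norm{z(j)-\tilde z(j)}^2\leq t.
\end{equation*}
By induction, this holds for all $k$. Thus
$\norm{z-\tilde z}_2^2\leq2(t-1)$, and Lemma \ref{lem:app}(ii) gives the
result.\proofdone
\end{pf}

\begin{cor}[Continuous time]\label{cor:ct}
Let $\alpha>0$. Replace $x^+$ by $\dot x$ in \eqref{eq:sys}, $1-\lambda$
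by $\alpha$ in \eqref{eq:sets}, and \eqref{eq:cert} by
\begin{equation*}
2x^\top P\dot x+\alpha\norm{x}_P^2+\norm{z}^2+\xi^\top\Pi\xi
\leq\gamma^2\norm{w}^2.
\end{equation*}
If $\Delta$ is nonexpansive at level $b$ and $a=rb<b$, then $\m{X}_a$ is
invariant and, almost everywhere along absolutely continuous solutions
at level $a$,
\begin{equation*}
\dot V+\alpha(1-r^2)V\leq
\frac{\gamma^2\norm{w-\tilde w}^2}{(1-r^2)^2}-\norm{z-\tilde z}^2.
\end{equation*}
If $a>a^*$ and $\alpha<1$, then some certified system has two equilibria
in $\m{X}_a$ under one constant disturbance in $\m{W}_a$.
\end{cor}
\begin{pf}
Scale as before. Invariance follows from
$\frac{d}{dt}\norm{x}^2\leq\alpha(r^2-\norm{x}^2)$. With $G=G(x)$ and
$N'=\alpha J-\Gamma(w)$, the analogue of \eqref{eq:S} is
\begin{equation*}
\dot G=-\alpha G+(H+S)+N'+\Gamma(z),\qquad S\succeq0.
\end{equation*}
Let $g=\sqrt{G_{11}G_{22}}\in[1-r^2,1]$. The derivative of
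$\kappa=G_{12}/g$ in a direction $E\in\mathbb{S}^2$ is
\begin{equation*}
\frac{E_{12}}{g}-\frac{\kappa}{2}
\left(\frac{E_{11}}{G_{11}}+\frac{E_{22}}{G_{22}}\right).
\end{equation*}
It vanishes for $E=G$. If $E_{ii}\geq0$, it is at most
$(E_{12}-\kappa\sqrt{E_{11}E_{22}})/g$. Hence it is nonpositive for
$H+S\in\m{K}_\kappa$ and, as in \eqref{eq:input}, it is at most
$\frac12\norm{w-\tilde w}^2/(1-r^2)^2-\alpha(1-r^2)(\kappa-1)$ for $N'$.
For $\Gamma(z)$ it is at most $-\frac12\norm{z-\tilde z}^2$, by Lemma
\ref{lem:app}(iii) applied to $\col(x,\sqrt\epsilon z)$ with
$\epsilon\to0$. Adding these bounds gives the inequality.

For the converse, take the system of Theorem \ref{thm:nec}(i) with
$\lambda=1-\alpha$, set $\dot x=x^+-x$, and use
$2x^\top P(x^+-x)\leq\norm{x^+}_P^2-\norm{x}_P^2$.\proofdone
\end{pf}

\section{Convex Analysis and Synthesis using the LPV Framework}
\label{sec:lpv}
\subsection{Computing the Critical Level}
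We now consider the structure used in \cite{Packard1994} and
\cite{AG1995}, with each scheduling variable a function of one linear
combination of the states:
\begin{subequations}\label{eq:diag}
\begin{gather}
\Delta(x)=\diag(\rho_1I_{n_1},\dots,\rho_mI_{n_m}),\quad
\rho_i=\phi_i(c_i^\top x),\label{eq:ridge}\\
\Pi=\diag(L,-L),\quad L=\diag(L_1,\dots,L_m)\succ0.
\end{gather}
\end{subequations}
Here $c_i\neq0$, $L_i\in\mathbb{S}^{n_i}$, and $\phi_i:\R\to[-1,1]$ is
locally Lipschitz. For such a function, define
\begin{equation}\label{eq:sigma}
\begin{gathered}
\sigma(\phi)=\essinf_{\tau\in\R}
\left(\mu(\tau)+\sqrt{\mu(\tau)^2+\tau^2}\right),\\
\mu(\tau)=\frac{1-\phi(\tau)^2}{2|\phi'(\tau)|},
\end{gathered}
\end{equation}
with $\mu=\infty$ where $\phi'=0$.

\begin{thm}[Explicit critical level]\label{thm:formula}
Under \eqref{eq:diag}, $\Delta$ is nonexpansive at level $b$ if and only
if $b\leq a^*$, and
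\begin{equation}\label{eq:astar}
a^*=\min_{1\leq i\leq m}\frac{\sigma(\phi_i)}{\sqrt{c_i^\top P^{-1}c_i}}.
\end{equation}
In particular, $a^*$ does not depend on $L$.
\end{thm}
\begin{pf}
We have
$\xi^\top\Pi\tilde\xi=\sum_i(1-\rho_i\tilde\rho_i)q_i^\top L_i\tilde q_i$.
Therefore \eqref{eq:nonexp} is equivalent to
\begin{equation}\label{eq:scalar}
1-\rho_i\tilde\rho_i\leq\kappa_b(x,\tilde x)
\sqrt{(1-\rho_i^2)(1-\tilde\rho_i^2)}
\end{equation}
for all $i$. Necessity follows by taking $q=\tilde q$ supported in one
block, and sufficiency from the Cauchy--Schwarz inequality.

Fix $i$ and drop the index. Put $s=b\sqrt{c^\top P^{-1}c}$ and
$\tau=c^\top x$. Then $\tau/s$ is the component of $P^{1/2}x/b$ along a
fixed unit vector. By Lemma \ref{lem:app}(iii), the minimum of
$\kappa_b(x,\tilde x)$ for given $\tau,\tilde\tau\in(-s,s)$ is
\begin{equation*}
\kappa(\tau/s,\tilde\tau/s)
=\cosh\big(\artanh(\tau/s)-\artanh(\tilde\tau/s)\big).
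\end{equation*}
If $|\phi|<1$ on $(-s,s)$, then \eqref{eq:scalar} states that
$\artanh\phi(\tau)$ is a 1-Lipschitz function of $\artanh(\tau/s)$.
Equivalently,
\begin{equation}\label{eq:slope}
(s^2-\tau^2)|\phi'(\tau)|\leq s(1-\phi(\tau)^2)
\end{equation}
for almost all $\tau\in(-s,s)$. If $|\phi|=1$ somewhere in $(-s,s)$,
then \eqref{eq:scalar} holds exactly when $\phi$ is constant on this
interval. The same is true of \eqref{eq:slope}, by Gr\"onwall's
inequality applied to $1-\phi^2$.

Finally, \eqref{eq:slope} is trivial for $|\tau|\geq s$, so it may be
imposed for almost all real $\tau$. Solving this quadratic inequality
for $s>0$ gives $s\leq\sigma(\phi)$.\proofdone
\end{pf}

\begin{rem}\label{rem:values}
From \eqref{eq:sigma} and $1-\tau^2\leq|\cos\tau|$ we find
\begin{equation*}
\sigma(\sat)=\sigma(\sin)=\sigma(\tanh)=1,\qquad\sigma(\cos)=0.
\end{equation*}
The first value covers scheduling on linear functions of the state. In
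that case, a certificate with block-diagonal scalings gives incremental
stability on every $\m{X}_a$ that lies in the interior of the region
where $|c_i^\top x|\leq1$ for all $i$.

The last value shows a drawback of minimal scheduling sets. If
$|\phi(0)|=1$ and $\phi$ is not constant near zero, then
$\sigma(\phi)=0$, and no amplitude is safe for all certified systems.
Enlarging the scheduling interval by a factor $\beta>1$ replaces $\phi$
by $\phi/\beta$. For the cosine, this gives
$\mu=(\beta^2-1+\sin^2\tau)/(2\beta|\sin\tau|)$, and hence
$\sigma\geq2\sqrt{1-\beta^{-2}}$. An enlargement of $10\%$ thus raises
$\sigma$ from $0$ to more than $0.83$.
\end{rem}

\subsection{Controller Synthesis}
Formula \eqref{eq:astar} involves $P^{-1}$, whose plant block is a
decision variable in classical LPV synthesis. Consider the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
\col(x^+,q,z)&=\m{A}\col(x,p,w)+\m{B}u;\\
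y&=\m{C}\col(x,p,w);\qquad p=\Delta(x)q;
\end{aligned}
\end{equation}
with $\Delta$ as in \eqref{eq:ridge} and with the $\rho_i$ measured
exactly. The controller has the conventional form
\begin{equation}\label{eq:ctrl}
\col(u,x_\mr{c}^+,q_\mr{c})=K\col(y,x_\mr{c},p_\mr{c}),\quad
p_\mr{c}=\Delta(x)q_\mr{c},
\end{equation}
with $x_\mr{c}\in\R^{n_\mr{x}}$.

\begin{thm}[Regional $\ell_{\mr{i}2}$-gain synthesis]\label{thm:synth}
Fix $\lambda,r\in(0,1)$ and $\gamma,\bar w>0$. Suppose that there are
$X_0,Y_0\in\mathbb{S}^{n_\mr{x}}$, $X=\diag(X_1,\dots,X_m)$ and
$Y=\diag(Y_1,\dots,Y_m)$, with $X_i,Y_i\in\mathbb{S}^{n_i}$, such that
\begin{subequations}
\begin{equation}\label{eq:s1}
\m{A}^\top\diag(X_0,X,I)\m{A}\prec\diag(\lambda X_0,X,\gamma^2I)
\end{equation}
on $\ker\m{C}$,
\begin{equation}\label{eq:s2}
\m{A}\diag(\lambda^{-1}Y_0,Y,\gamma^{-2}I)\m{A}^\top\prec\diag(Y_0,Y,I)
\end{equation}
on $\ker\m{B}^\top$, and
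\begin{gather}
\begin{bmatrix}X_i&I\\I&Y_i\end{bmatrix}\succ0,\quad
i=0,\dots,m,\label{eq:s3}\\
c_i^\top Y_0c_i\leq
\frac{r^2(1-\lambda)\sigma(\phi_i)^2}{\gamma^2\bar w^2},\quad
i=1,\dots,m.\label{eq:s4}
\end{gather}
\end{subequations}
Then there is a controller \eqref{eq:ctrl} for which the closed loop is
well-posed and has an ellipsoid, centered at the origin, that is
invariant for all disturbances with $\norm{w(k)}\leq\bar w$. On this
ellipsoid and for these disturbances, the closed loop is incrementally
exponentially stable, with $\ell_{\mr{i}2}$-gain at most
$\gamma/(1-r^2)$.
\end{thm}

Conditions \eqref{eq:s1}--\eqref{eq:s3} and the construction of $K$ are
those of \cite{Packard1994}, with a decay factor. Only \eqref{eq:s4} is
added.

\begin{pf}
By \eqref{eq:s3}, $Z_i=X_i-Y_i^{-1}\succ0$. Hence
\begin{equation*}
\bar X_i=\begin{bmatrix}X_i&Z_i\\Z_i&Z_i\end{bmatrix}\succ0,
\end{equation*}
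and the upper left block of $\bar X_i^{-1}$ is $Y_i$. Let $P=\bar X_0$
act on $\col(x,x_\mr{c})$ and let $L_i=\bar X_i$ act on
$\col(q_i,q_{\mr{c},i})$. The closed loop has the structure
\eqref{eq:diag}, with $2n_i$ in place of $n_i$ and $\col(c_i,0)$ in
place of $c_i$. Listing the plant signals first, its matrix is
\begin{equation*}
M=M_0+\diag(\m{B},I)K\diag(\m{C},I),\quad M_0=\diag(\m{A},0).
\end{equation*}
It is strictly certified if $M^\top\Omega_1M\prec\Omega_2$, where
$\Omega_1$ and $\Omega_2$ are $\diag(P,L,I)$ and
$\diag(\lambda P,L,\gamma^2I)$ in this ordering.

The elimination lemma (\cite{GA1994}) states that
$\Psi+E_1^\top KE_2+E_2^\top K^\top E_1\prec0$ has a solution $K$ if and
only if the symmetric matrix $\Psi$ is negative definite on $\ker E_1$
and on $\ker E_2$. Apply it to
\begin{equation*}
\begin{bmatrix}-\Omega_1^{-1}&M\\M^\top&-\Omega_2\end{bmatrix}\prec0
\end{equation*}
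and take Schur complements. A suitable $K$ exists if and only if
$M_0^\top\Omega_1M_0\prec\Omega_2$ on $\ker\m{C}\times\{0\}$ and
$M_0\Omega_2^{-1}M_0^\top\prec\Omega_1^{-1}$ on
$\ker\m{B}^\top\times\{0\}$. These conditions involve only the plant
blocks of $\Omega_j$ and $\Omega_j^{-1}$, and they equal \eqref{eq:s1}
and \eqref{eq:s2}.

Put $a=\gamma\bar w/\sqrt{1-\lambda}$, so that $\m{W}_a$ is the ball of
radius $\bar w$. By \eqref{eq:s4} and Theorem \ref{thm:formula}, the
closed-loop scheduling map is nonexpansive at level $a/r$. Theorem
\ref{thm:suff} now applies.\proofdone
\end{pf}

\subsection{Polytopic Tests}
For an affine embedding
\begin{equation}\label{eq:affine}
\col(x^+,z)=\Theta(\rho)\col(x,w),\quad
\Theta(\rho)=\Theta_0+\sum_{i=1}^m\rho_i\Theta_i,
\end{equation}
with $\rho_i$ as in \eqref{eq:ridge}, one usually checks
\eqref{eq:pointwise} at the vertices of a box. Remark
\ref{rem:pointwise} then gives a critical level, but one that depends on
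$\Theta$. We show that a level independent of $\Theta$ exists for
coefficients of rank one, and not for rank two.

\begin{thm}[Vertex tests]\label{thm:vertex}~
\begin{enumerate}
\item[(i)] Let each $\Theta_i$, $i\geq1$, have rank one, and let
\eqref{eq:pointwise} hold at the vertices of $[-\pi/2,\pi/2]^m$. Then
the conclusions of Theorem \ref{thm:suff} hold for \eqref{eq:affine} for
every level $b$ not exceeding \eqref{eq:astar}.
\item[(ii)] Let $a>0$, $\beta\geq1$, and let $\phi:\R\to[-1,1]$ be
nonconstant on $(-a,a)$. There is a system \eqref{eq:affine} with
$n_\mr{x}=2$, $m=1$, $\rho=\phi(x_1)$ and $\Theta_1$ of rank two that
satisfies \eqref{eq:pointwise} on $[-\beta,\beta]$, with $P=I$,
$\gamma=1$ and some $\lambda<1$, and that has two equilibria in
$\m{X}_a$ under one constant disturbance in $\m{W}_a$.
\end{enumerate}
\end{thm}
\begin{pf}
(i) We use the matrix cube argument of \cite{BenTal2002}. Normalize the
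coordinates such that \eqref{eq:pointwise} reads
$\norm{\Theta(\rho)}\leq1$, and write $\Theta_i=g_ih_i^\top$. Choosing
the worst vertex gives, for all $\eta$ and $\chi$,
\begin{multline}\label{eq:cube}
Q(\eta,\chi):=\norm{\eta}^2+\norm{\chi}^2-2\eta^\top\Theta_0\chi\\
\geq\pi\sum_i|g_i^\top\eta|\,|h_i^\top\chi|.
\end{multline}
We claim that there are scalars $L_i>0$ with
\begin{equation}\label{eq:claim}
Q(\eta,\chi)\geq\sum_i\left(L_i^{-1}(g_i^\top\eta)^2
+L_i(h_i^\top\chi)^2\right).
\end{equation}
The quadratic forms that dominate such a sum form a convex set. It is
closed, because $g_i,h_i\neq0$ keeps $L_i$ and $L_i^{-1}$ bounded along
convergent sequences. If the claim fails, a linear functional strictly
separates $Q$ from this set. As the set is closed upwards, the
functional is given by a positive semidefinite matrix. Let $(\eta,\chi)$
be centered Gaussian with this covariance. Taking the infimum over the
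$L_i$, the separation reads
\begin{equation*}
\mathbb{E}\,Q<2\sum_i
\sqrt{\mathbb{E}(g_i^\top\eta)^2\,\mathbb{E}(h_i^\top\chi)^2}.
\end{equation*}
For jointly Gaussian standard variables with correlation $\varrho$, the
expected absolute product is
$\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)\geq\frac2\pi$.
Taking expectations in \eqref{eq:cube} therefore gives a contradiction,
which proves the claim.

For arbitrary $p$, set $q_i=h_i^\top\chi$ and
$\eta=\Theta_0\chi+\sum_ig_ip_i$. Then
$Q=\norm{\chi}^2-\norm{\eta}^2+2\sum_ip_ig_i^\top\eta$. Completing
squares in \eqref{eq:claim} gives
$\norm{\eta}^2+\sum_iL_i(q_i^2-p_i^2)\leq\norm{\chi}^2$. This is
\eqref{eq:cert} for a well-posed representation of \eqref{eq:affine}
with the structure \eqref{eq:diag}, so Theorems \ref{thm:suff} and
\ref{thm:formula} apply.

(ii) Identify $\R^2$ with $\mathbb{C}$. For some $s<a$, the function
$\phi(\mr{Re}\,x)$ is nonconstant on the circle $|x|=s$. Hence it takes
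different values $\rho_\pm$ at two points
$x_\pm=se^{\mr{i}(\omega\pm\vartheta)}$, where $\vartheta\in(0,\pi/2)$
is so small that $s/\cos\vartheta<a$. Let $g$ be the real affine
function with $g(\rho_\pm)=\pm\tan\vartheta$. For small $\epsilon>0$,
take $z=0$ and
\begin{gather*}
x^+=(1-\epsilon+\mr{i}\epsilon g(\rho))x+\sqrt{1-\lambda}\,w,\\
\lambda=\max_{|\rho|\leq\beta}|1-\epsilon+\mr{i}\epsilon g(\rho)|
=1-\epsilon+O(\epsilon^2).
\end{gather*}
Then
$|x^+|^2\leq(\lambda|x|+\sqrt{1-\lambda}|w|)^2\leq\lambda|x|^2+|w|^2$,
which is \eqref{eq:pointwise}. Both $x_+$ and $x_-$ are equilibria for
$\sqrt{1-\lambda}\,w=\epsilon se^{\mr{i}\omega}/\cos\vartheta$. This $w$
lies in $\m{W}_a$ for small $\epsilon$, since
$\epsilon/(1-\lambda)\to1$.\proofdone
\end{pf}

\section{Example}\label{sec:example}
We illustrate the results on three systems that can be checked by hand.
In each, $P=I$, $\gamma=1$ and $\Pi=\diag(1,-1)$.

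First, let $q=\sqrt\lambda\,x$, $p=\sin(x)q$ and
\begin{equation*}
x^+=\sqrt\lambda\,p+\sqrt{1-\lambda}\,w,\quad
z=\sqrt{1-\lambda}\,p-\sqrt\lambda\,w.
\end{equation*}
Then \eqref{eq:cert} holds with equality, and $a^*=1$ by Remark
\ref{rem:values}. Take $\lambda=a=0.9$. Theorem \ref{thm:suff} gives
incremental exponential stability for $|x|\leq0.9$ and $|w|\leq0.28$,
with an $\ell_{\mr{i}2}$-gain below $5.3$. However,
$\partial x^+/\partial x=\lambda(\sin x+x\cos x)$ exceeds $1.2$ at
$x=0.9$. The constant-matrix differential test of \cite{KT2021} is
therefore infeasible on this region for every gain bound.

Second, keep the scheduling map, but take $q=w$, $z=0$ and
\begin{equation*}
x^+=\lambda x+\sqrt{1-\lambda}\,p.
\end{equation*}
Since $(x^+)^2\leq\lambda x^2+p^2$, the same certificate applies. For
$w=a\sqrt{1-\lambda}$, the equilibria solve $x=a\sin x$. There are at
least three in $\m{X}_a$ as soon as $a>1$. This single system thus
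attains the threshold $a^*=1$.

Third, fix $r\in(0,1)$, take $\lambda=1/2$ and consider
\begin{gather*}
x_1^+=\frac{x_1}{2}+\frac{w}{\sqrt2},\qquad
x_2^+=\frac{x_1}{2}-\frac{w}{\sqrt2},\qquad q=\frac{x_2}{\sqrt2},\\
z=p=\phi(x_2)q,\qquad\phi(\tau)=\frac{\sat\tau-r}{1-r\sat\tau}.
\end{gather*}
Again \eqref{eq:cert} holds with equality. As
$(1-\tau^2)\phi'=1-\phi^2$ on $(-1,1)$, we have $a^*=1$. Start two
solutions at $\col(r,0)$, with $w(0)=-r/\sqrt2$,
$\tilde w(0)=w(0)+\epsilon$ for small $\epsilon>0$, and zero
disturbances afterwards. Then $x_2(1)=r$, $z(1)=0$ and
\begin{equation*}
\tilde z(1)=-\frac{r\epsilon}{2(1-r^2)}+o(\epsilon).
\end{equation*}
The $\ell_{\mr{i}2}$-gain at level $r$ is thus at least $r/(2(1-r^2))$.
Hence, as $r\to1$, the gain bound of Theorem \ref{thm:suff} is
asymptotically within a factor two of the best possible one.

\section{Conclusion}\label{sec:conclusion}
For state-scheduled systems, an LPV certificate with a constant Lyapunov
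matrix, a static multiplier and a decay factor implies incremental
dissipativity at all levels below a critical one. Above that level, it
does not even imply uniqueness of forced equilibria. The critical level
is the size of the largest Lyapunov ellipsoid on which the scheduling
map is hyperbolically nonexpansive. For the structure \eqref{eq:diag},
it is explicit and can be enforced by linear constraints in classical
output-feedback synthesis.

The guarantees are regional, and the threshold is a worst case over all
systems with a given certificate, so an individual system may remain
incrementally stable beyond it. Parameter-dependent Lyapunov matrices
and scheduling on the disturbance are not treated. The best gain factor
in Theorem \ref{thm:suff} and the best constant in Theorem
\ref{thm:vertex}(i) also remain to be determined.

\begin{thebibliography}{99}
\bibitem[Agler and McCarthy(2002)]{Agler2002}
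Agler, J. and McCarthy, J.E. (2002). \emph{Pick Interpolation and
Hilbert Function Spaces}. American Mathematical Society.

\bibitem[Apkarian and Gahinet(1995)]{AG1995}
Apkarian, P. and Gahinet, P. (1995). A convex characterization of
gain-scheduled $\m{H}_\infty$ controllers. \emph{IEEE Transactions on
Automatic Control}, 40(5).

\bibitem[Ben-Tal and Nemirovski(2002)]{BenTal2002}
Ben-Tal, A. and Nemirovski, A. (2002). On tractable approximations of
uncertain linear matrix inequalities affected by interval uncertainty.
\emph{SIAM Journal on Optimization}, 12(3).

\bibitem[Earle and Hamilton(1970)]{Earle1970}
Earle, C.J. and Hamilton, R.S. (1970). A fixed point theorem for
holomorphic mappings. In \emph{Global Analysis}, Proceedings of Symposia
in Pure Mathematics, 16.

\bibitem[El~Ghaoui and Scorletti(1996)]{ElGhaoui1996}
El~Ghaoui, L. and Scorletti, G. (1996). Control of rational systems
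using linear-fractional representations and linear matrix inequalities.
\emph{Automatica}, 32(9).

\bibitem[Gahinet and Apkarian(1994)]{GA1994}
Gahinet, P. and Apkarian, P. (1994). A linear matrix inequality approach
to $\m{H}_\infty$ control. \emph{International Journal of Robust and
Nonlinear Control}, 4(4).

\bibitem[Koelewijn et~al.(2020)]{Pitfalls2020}
Koelewijn, P.J.W., Sales Mazzoccante, G., T\'oth, R., and Weiland, S.
(2020). Pitfalls of guaranteeing asymptotic stability in LPV control of
nonlinear systems. In \emph{Proc. European Control Conference}.
arXiv:2004.13370.

\bibitem[Koelewijn and T\'oth(2021)]{KT2021}
Koelewijn, P.J.W. and T\'oth, R. (2021). Incremental stability and
performance analysis of discrete-time nonlinear systems using the LPV
framework. arXiv:2103.10819.

\bibitem[Koelewijn et~al.(2021a)]{KTNW2021}
Koelewijn, P.J.W., T\'oth, R., Nijmeijer, H., and Weiland, S. (2021a).
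Nonlinear tracking and rejection using linear parameter-varying control.
arXiv:2104.09938.

\bibitem[Koelewijn et~al.(2021b)]{KTW2021}
Koelewijn, P.J.W., T\'oth, R., and Weiland, S. (2021b). Incremental
dissipativity based control of discrete-time nonlinear systems via the
LPV framework. arXiv:2110.00290.

\bibitem[Koelewijn et~al.(2024)]{KWT2024}
Koelewijn, P.J.W., Weiland, S., and T\'oth, R. (2024). Convex
equilibrium-free stability and performance analysis of discrete-time
nonlinear systems. arXiv:2402.09870.

\bibitem[Packard(1994)]{Packard1994}
Packard, A. (1994). Gain scheduling via linear fractional
transformations. \emph{Systems \& Control Letters}, 22(2).

\bibitem[Rudin(1980)]{Rudin1980}
Rudin, W. (1980). \emph{Function Theory in the Unit Ball of
$\mathbb{C}^n$}. Springer.

\bibitem[Scherer(2001)]{Scherer2001}
Scherer, C.W. (2001). LPV control and full block multipliers.
\emph{Automatica}, 37(3).

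\bibitem[Scorletti et~al.(2015)]{Scorletti2015}
Scorletti, G., Fromion, V., and De~Hillerin, S. (2015). Toward nonlinear
tracking and rejection using LPV control. In \emph{Proc. 1st IFAC
Workshop on LPV Systems}.

\bibitem[Shamma and Athans(1990)]{Shamma1990}
Shamma, J.S. and Athans, M. (1990). Analysis of gain scheduled control
for nonlinear plants. \emph{IEEE Transactions on Automatic Control},
35(8).

\bibitem[Verhoek et~al.(2020)]{Verhoek2020}
Verhoek, C., Koelewijn, P.J.W., and T\'oth, R. (2020). Convex
incremental dissipativity analysis of nonlinear systems.
arXiv:2006.14201.
\end{thebibliography}

\appendix
\section{Gram Matrix Inequalities}\label{sec:app}
\begin{lem}\label{lem:app}
The following statements hold, for vectors in any real Hilbert space.
\begin{enumerate}
\item[(i)] If $N,N'\in\mathbb{S}^2$ have nonnegative diagonals and
$E=N+N'$, then
\begin{equation*}
\sqrt{E_{11}E_{22}}\geq\sqrt{N_{11}N_{22}}+\sqrt{N'_{11}N'_{22}}.
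\end{equation*}
For $t\geq1$, the cone $\m{K}_t$ in \eqref{eq:cone} is closed under
addition and contains all positive semidefinite matrices.
\item[(ii)] Let $\norm{u},\norm{\tilde u}\leq r<1$, $G=G(u)$ and
$d=\norm{u-\tilde u}$. Then
\begin{gather*}
d^2\leq2\big(G_{12}-\sqrt{G_{11}G_{22}}\big)\leq\frac{d^2}{1-r^2},\\
d^2\leq2(\kappa(u,\tilde u)-1)\leq\frac{d^2}{(1-r^2)^2}.
\end{gather*}
\item[(iii)] If $v=\col(u,z)$ and $\tilde v=\col(\tilde u,\tilde z)$ lie
in the open unit ball, then
\begin{equation*}
\kappa(v,\tilde v)\geq\kappa(u,\tilde u)+\tfrac12\norm{z-\tilde z}^2.
\end{equation*}
\end{enumerate}
\end{lem}
\begin{pf}
(i) The first claim is the Cauchy--Schwarz inequality in $\R^2$. With
the triangle inequality for $E_{12}$, it gives closure under addition.
The positive semidefinite cone is $\m{K}_1\subseteq\m{K}_t$.

(ii) Expanding gives
\begin{equation*}
2\big(G_{12}-\sqrt{G_{11}G_{22}}\big)
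=d^2+\big(\sqrt{G_{11}}-\sqrt{G_{22}}\big)^2.
\end{equation*}
The function $s\mapsto\sqrt{1-s^2}$ has Lipschitz constant
$r/\sqrt{1-r^2}$ on $[0,r]$, so the last term is at most
$r^2d^2/(1-r^2)$. This proves the first line. Dividing by
$\sqrt{G_{11}G_{22}}\in[1-r^2,1]$ proves the second.

(iii) Let $E$ be the entrywise quotient of $\Gamma(z)$ by $G(u)$. With
$\circ$ denoting entrywise products and powers, the geometric series and
the Schur product theorem give
\begin{equation*}
E=\Gamma(z)+\sum_{j\geq1}\Gamma(z)\circ\Gamma(u)^{\circ j}
\succeq\Gamma(z).
\end{equation*}
Hence $E=\Gamma(e)$ for a pair of vectors with
$\norm{e-\tilde e}\geq\norm{z-\tilde z}$. These lie in the open unit
ball, since $\norm{e}^2=\norm{z}^2/(1-\norm{u}^2)<1$, and likewise for
$\tilde e$. Moreover,
\begin{equation*}
G(v)=G(u)-\Gamma(z)=G(u)\circ G(e),
\end{equation*}
so $\kappa(v,\tilde v)=\kappa(u,\tilde u)\kappa(e,\tilde e)$. Both
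factors are at least one, so their product is at least
$\kappa(u,\tilde u)+\kappa(e,\tilde e)-1$. By (ii),
$\kappa(e,\tilde e)-1\geq\frac12\norm{z-\tilde z}^2$.\proofdone
\end{pf}

\end{document}
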